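# On Finding an Optimal Basis from an Optimal Pair in $\tilde O(\mathrm{nnz}(A)+m^{\omega})$ Expected Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear program in standard form whose $m\times n$ matrix $A$ has full row rank and $\mathrm{nnz}(A)$ nonzero entries. From any optimal solutions of the primal and the dual, we compute a basis that is optimal for both in an expected $(n+\mathrm{nnz}(A)+m^{\omega})\log^{O(1)}n$ arithmetic operations and comparisons, where $\omega$ is an exponent for matrix multiplication. The algorithm is randomized and its answer is always correct. It needs no assumption on degeneracy or conditioning. Up to logarithmic factors, the bound equals the best one known for finding any basis of $A$. We count operations on real numbers and do not bound bit lengths. The main tool is a random walk that finds a slice of a polyhedron which keeps almost half of the dimension and makes at least half of the constraints, by weight, redundant.

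Subject classification: Linear programming, optimal bases, randomized algorithms

## Introduction

Interior point methods usually end at solutions that are not basic, while warm starts and sensitivity analysis require a basis. A basis is called *optimal* if the primal and the dual solutions it defines are both optimal. Megiddo [17] showed that any pair of optimal solutions can be converted into an optimal basis with at most $n$ pivots. He also showed that a strongly polynomial conversion from just one of the two solutions would give a strongly polynomial algorithm for linear programming. Such an algorithm was recently announced by OpenAI and improved by Li, Tang and Fang [11], whose bound has exponent 50. We ask how cheap the conversion from a pair can be made.

Megiddo's algorithm takes $O(m^2n)$ operations in tableau form. Beling and Megiddo [2] used fast matrix multiplication to make a feasible solution basic in $O(m^{1.594}n)$ operations, and we know of no better published bound for the conversion. A method that forms the tableau spends order $mn$ operations even if $A$ is sparse. On the primal side, repeated passes over $A$ can be avoided by merging columns into groups [12, 14]. Inequalities cannot be merged in this way, and the usual method for making the dual solution basic performs up to $m$ ratio tests, each of which reads all of $A$.

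We remove these factors of $m$ at a polylogarithmic price. Write $N=n+\mathrm{nnz}(A)$. Let $\omega\in[2,3]$ be any constant such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations, and let $\tilde O$ hide fixed powers of $\log n$. An *operation* is an arithmetic operation or a comparison on real numbers, or the drawing of a random bit. In both theorems, $A\in R^{m\times n}$ has rank $m$ and is given by its nonzero entries.

**Theorem 0.1.** *Given optimal solutions of both the primal and the dual, a randomized algorithm finds an optimal basis in an expected $\tilde O(N+m^\omega)$ operations. Its output is always correct.*

**Theorem 0.2.** *Given $y$ with $A^Ty\ge c$, a randomized algorithm finds, in an expected $\tilde O(N+m^\omega)$ operations, a vertex $y^*$ of this polyhedron at which all the inequalities tight at $y$ are still tight. It also returns $m$ linearly independent columns whose inequalities are tight at $y^*$. Its output is always correct.*

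When $b$ and $c$ vanish, so that the zero vectors are optimal, the task in Theorem 0.1 is to select $m$ independent columns of $A$. The best known bounds for that special case are already of the form $\tilde O(N+m^\omega)$; see [6]. Like the definition of strong polynomiality in [17], our bounds count operations independently of the magnitudes of the data. Unlike [17], we use randomization and make no claim about the lengths of intermediate numbers.

The algorithm replaces one problem by two of about half the size. Each is an affine slice of the polyhedron on which half of the input can be ignored. Losing a constant factor in dimension at each level of this recursion would cost a power of $m$. We lose only a factor $1-O(1/\log n)$. The reason is a property of the walk whose steps are shaped by the John ellipsoid: it contracts volume at almost the largest rate that the decrease of the individual slacks allows. Hence it contracts almost all directions.

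Several ingredients come from earlier work. Walks shaped by the John ellipsoid were introduced, with a Metropolis filter, for sampling [5, 9]. We compute the ellipsoid by the iteration of Cohen, Cousins, Lee and Yang [8]; see [19] for a version for sparse inputs. Lovett and Meka [13] used a random walk to make many constraints nearly tight. Discarding a fraction of the constraints in each round goes back to Megiddo [16], and skipping distant constraints during a walk appears in [15]. What we believe to be new is the contraction property (Proposition 1.6), the halving step (Proposition 1.8), and the recursion built on them.

Section 1 contains the definitions and proofs, and an extension to convex quadratic programs.

## 1. The results

The primal and the dual problems are

$$(P)\quad \max\{c^Tx:\ Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \min\{b^Ty:\ A^Ty\ge c\}.$$

A nonsingular $m\times m$ submatrix $B$ of $A$ is an optimal basis exactly when $B^{-1}b\ge0$ and $c_B^TB^{-1}A\ge c^T$. Let $A_i$ be the $i$th column of $A$, let $A_I$ consist of the columns indexed by $I$, and let $s_i(y)=A_i^Ty-c_i$. Norms are Euclidean and $\log$ is the natural logarithm. For a matrix with at most $k$ rows and columns, we can compute an inverse, a kernel basis, or a maximal independent set of columns in $\tilde O(k^\omega)$ operations [4, 10].

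We assume that $n$ exceeds a suitable absolute constant, since otherwise the method of [17] can be used. Put

$$L=\lceil\log_2n\rceil,\qquad \delta=\frac1{48L},\qquad \varepsilon=L^{-6},\qquad \beta=2^{-L^6}.$$

For numbers or symmetric matrices, $X\approx Y$ means $e^{-\varepsilon}Y\preceq X\preceq e^{\varepsilon}Y$. The abbreviation *w.h.p.* means that the probability of failure is $\tilde O(n^{-3})$.

Theorem 0.1 will be derived from Theorem 0.2, so we begin with the search for a vertex. A *slice* of dimension $k$ is a triple $\mathcal S=(y,U,I)$, with $y\in R^m$, $U\in R^{m\times k}$ and $I\subseteq\{1,\dots,n\}$, such that $s_i(y)>0$ for all $i\in I$ and $A_I^TU$ has rank $k$. Its polyhedron and its weight are

$$Q(\mathcal S)=\{y+Uz:\ s_i(y+Uz)\ge0\ \text{ for all } i\in I\},\qquad w(I)=\sum_{i\in I}\bigl(1+\mathrm{nnz}(A_i)\bigr).$$

Another slice $\mathcal S'=(y',U',I')$ is a *subslice* of $\mathcal S$ if $I'\subseteq I$, $\mathrm{range}(U')\subseteq\mathrm{range}(U)$ and $Q(\mathcal S')\subseteq Q(\mathcal S)$. The last condition says that the inequalities in $I\setminus I'$ are redundant for $\mathcal S'$.

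The *gain* of a point $y^*\in Q(\mathcal S)$ is the rank of $A_Z^TU$, where $Z=\{i\in I: s_i(y^*)=0\}$. We will solve the following two problems.

**Problem 1.1.** Given a slice of dimension $k\ge1/\delta$ and an integer $k'$ with $1\le k'\le(1-12\delta)k/2$, find a subslice of dimension $k'$ and at most half the weight.

**Problem 1.2.** Given an integer $h\ge0$ and a slice of dimension $k_h=24\cdot2^h(L+h)$, find a point of gain at least $2^h$.

A computation on a slice is called *cheap* if it takes $\tilde O(w(I)+mk^{\omega-1})$ operations. The *matrix of the slice* is the $|I|\times k$ matrix $V$ with rows $v_i^T=A_i^TU/s_i(y)$. Thus

$$s_i(y+Uz)=s_i(y)(1+v_i^Tz).$$

We never form $V$ in general, but multiplying a vector by $V$ or by $V^T$ is cheap. For $H\subseteq I$, let $V_H$ consist of the rows in $H$. For weights $u\ge0$ put $J_u=\sum_{i\in I}u_iv_iv_i^T$. If $u>0$, put $\ell_i(u)=v_i^TJ_u^{-1}v_i$. Then $u_i\ell_i(u)\le1$ and $\sum_iu_i\ell_i(u)=k$.

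Two elementary facts will be used repeatedly.

**(F1)** If $v_i^Tz\ge-1$ for all $i\in H$ and $\sum_{i\in H}v_i^Tz=0$, then $\|V_Hz\|\le2n$. Indeed, the negative entries of $V_Hz$ add up to at most $n$ in absolute value, and so do the positive ones.

**(F2)** Suppose $G$ has $p$ columns and at most $n$ rows, and $\|Gx\|\ge\alpha\|x\|$ for all $x$, where $\alpha>0$. Then some $p$ rows of $G$ form a matrix $G_0$ with least singular value at least $\alpha/n$. To see this, choose $G_0$ to maximize $|\det G_0|$. By Cramer's rule the entries of $GG_0^{-1}$ lie in $[-1,1]$, so $\|GG_0^{-1}\|\le n$.

The next three propositions provide the linear algebra.

**Proposition 1.3.** *Suppose each $u_i$ is zero or lies in $[n^{-2},n]$. We can cheaply compute an $r\times k$ matrix $R$, with $r\le n$ and $r=\tilde O(k)$, such that w.h.p. $R^TR\approx J_u$. If $u>0$, then w.h.p. $M=(R^TR)^{-1}R^T$ satisfies $MM^T\approx J_u^{-1}$, and we can cheaply compute numbers $\tilde\ell_i\approx\ell_i(u)$ for all $i\in I$.*

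*Proof:* We use the sparse embedding theorem [7, 18]. It gives $r=\tilde O(k)$, $p=\tilde O(1)$, and a random $r\times|I|$ matrix $\Pi$ whose columns each have $p$ nonzero entries, equal to $\pm1$, with the following property. For any fixed $G$ with $k$ columns, with probability at least $1-n^{-3}$, the matrix $p^{-1}G^T\Pi^T\Pi G$ lies between $e^{-\varepsilon/4}G^TG$ and $e^{\varepsilon/4}G^TG$. If $r\ge|I|$, we take instead the identity for $\Pi$, with $p=1$.

By bisection, find $d_i$ with $d_i^2$ within a factor $e^{\varepsilon/4}$ of $u_i/p$. Put

$$R=\bigl(\Pi\,\mathrm{diag}(d_i/s_i(y))\,A_I^T\bigr)\,U .$$

The matrix in parentheses costs $\tilde O(w(I)+mk)$ operations, and its product with $U$ costs $\tilde O(mk^{\omega-1})$. Now $R^TR$ is within a factor $e^{\varepsilon/2}$ of $J_u$, and $MM^T=(R^TR)^{-1}$.

Finally, draw $O(\varepsilon^{-2}L)$ independent vectors $g$ of random signs, and let $\tilde\ell_i$ be the average of $(v_i^TMg)^2$. By the Johnson–Lindenstrauss lemma for random signs [1], w.h.p. every $\tilde\ell_i$ is within a factor $e^{\varepsilon/2}$ of $\|M^Tv_i\|^2$. Each vector $VMg$ is cheap to compute. ∎

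The same computation without the divisors $s_i(y)$ gives w.h.p. a matrix with $\tilde O(k)$ rows and the same kernel as $A_Z^TU$, for any given $Z$. Hence a basis $\Gamma$ of that kernel costs $\tilde O(w(Z)+mk^{\omega-1})$ operations.

If $Z$ is the set of inequalities of $I$ that are tight at $y^*\in Q(\mathcal S)$, we call $(y^*,U\Gamma,I\setminus Z)$ the *face* of $\mathcal S$ at $y^*$. It is a subslice on which the inequalities in $Z$ stay tight. Its dimension is $k$ minus the gain of $y^*$.

The following is the algorithm of [8]. We include the proof because our estimates and our lower bound on the weights differ slightly from theirs.

**Proposition 1.4.** *We can cheaply compute weights $u_i\in[n^{-2},n]$ such that w.h.p. $\sum_iu_i=k$ and $\ell_i(u)\le e^{4\varepsilon}$ for all $i\in I$.*

*Proof:* Start with $u^1_i=1/n$. For $t=1,\dots,T$, where $T=2L/\varepsilon$, compute $\tilde\ell_i\approx\ell_i(u^t)$ and put $u_i^{t+1}=\max\{u_i^t\tilde\ell_i,\ \varepsilon/n\}$. Then $u_i^t\le2$ and $\sum_iu^t_i\le e^{2\varepsilon}k$ for all $t$. Since $u_i^{t+1}\ge e^{-\varepsilon}u_i^t\ell_i(u^t)$, we have

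$$\prod_{t=1}^T\ell_i(u^t)\le 2n\,e^{\varepsilon T}\le e^{2\varepsilon T}.$$

Let $\bar u$ be the average of $u^1,\dots,u^T$. If $v_i\ne0$, the function $1/\ell_i(u)=\min\{z^TJ_uz: v_i^Tz=1\}$ is concave in $u$. The inequality between the arithmetic and geometric means therefore gives $\ell_i(\bar u)\le e^{2\varepsilon}$. This also holds if $v_i=0$. From $\sum_i\bar u_i\ell_i(\bar u)=k$ we get $e^{-2\varepsilon}k\le\sum_i\bar u_i\le e^{2\varepsilon}k$. Rescale $\bar u$ to have sum $k$. ∎

**Proposition 1.5.** *Let $H\subseteq I$, $\eta>0$ and $j\ge1$ be given. Suppose $\|V_Hz\|\le\eta\|Vz\|$ on some $j$-dimensional subspace. Then we can cheaply compute, w.h.p., a basis of a $j$-dimensional subspace on which $\|V_Hz\|\le n^7\eta\|Vz\|$.*

*Proof:* By Proposition 1.3, compute a matrix $P\approx V_H^TV_H$ and an $r\times k$ matrix $R$ with $R^TR\approx V^TV$. Put $\mu=4\eta^2$, and let $K$ be a power of two in $[n^4,2n^4]$. Draw an $r\times j$ matrix $\Omega$ with independent entries uniform on $\{1,\dots,K\}$. Return the columns of

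$$\Gamma=\mu\,(P+\mu R^TR)^{-1}R^T\Omega .$$

This formula commutes with changes of coordinates in $R^k$, so for the analysis we may take $R^TR$ to be the identity. By hypothesis, $P$ then has $j$ orthonormal eigenvectors with eigenvalues at most $\mu$. Let $E$ be the matrix they form. For $\lambda\ge0$ we have $\mu^2\lambda/(\lambda+\mu)^2\le\eta^2$, and for $\lambda\le\mu$ we have $\mu/(\lambda+\mu)\ge1/2$. Hence $z=\Gamma x$ satisfies

$$(z^TPz)^{1/2}\le\eta\|\Omega x\|\le2n^5\eta\|x\|,\qquad \|z\|\ge\tfrac12\|(RE)^T\Omega x\|.$$

Consider one column of the $j\times j$ matrix $(RE)^T\Omega$, and fix a unit vector $\nu$ orthogonal to the other columns. The vector $RE\nu$ has length one, so one of its coordinates has absolute value at least $n^{-1/2}$. Fix all entries of the chosen column of $\Omega$ except the one in that coordinate. At most one of its $K$ values makes the inner product with $RE\nu$ smaller than $n^{-1/2}/2$ in absolute value.

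Thus, with probability at least $1-j/K$, every column of $(RE)^T\Omega$ is at distance at least $n^{-1/2}/2$ from the span of the others. The least singular value is then at least $1/(2n)$, so $\|z\|\ge\|x\|/(4n)$. It follows that $\Gamma$ has rank $j$ and that $\|V_Hz\|\le16n^6\eta\|Vz\|$ on its range. ∎

We now come to the walk.

**Proposition 1.6.** *Given a slice $\mathcal S=(y,U,I)$ of dimension $k\ge1$, we can cheaply compute $y'\in Q(\mathcal S)$ such that $(y',U,I)$ is a slice and w.h.p. its matrix $V'$ satisfies*

$$\|V'z\|\ge\beta^{-2}\|Vz\|$$

*on some subspace of dimension at least $(1-4\delta)k$.*

*Proof:* Put $\gamma=L^{-2}$, $\tau=4L^6$ and $T=2\tau/\gamma^2=8L^{10}$. We take $T$ steps. In the description of a step, $v_i$ refers to the current point.

Compute $u$ by Proposition 1.4 and the corresponding $M$ by Proposition 1.3. Draw a vector $g$ of independent random signs and put $\Delta=\gamma Mg$. If $|v_i^T\Delta|>1/L$ for some $i\in I$, replace $\Delta$ by zero. Then add $U\Delta$ to the current point. The step multiplies the $i$th slack by $1+\xi_i$, where $\xi_i=v_i^T\Delta$ and $|\xi_i|\le1/L$. Thus the slacks stay positive, and the whole walk is cheap.

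Condition on the past and on $u$ and $M$, and suppose these were computed correctly. Write $\ell_i=\ell_i(u)$. The quantity $\gamma v_i^TMg$ is a sum of independent signed terms. Its variance is $\approx\gamma^2\ell_i$, hence at most $2\gamma^2$, and its fourth moment is at most three times the square of the variance. By Hoeffding's inequality, the step is replaced by zero with probability at most $2ne^{-L^2/4}$. The Cauchy–Schwarz inequality now gives $\mathbf E\,\xi_i^2=(1+O(L^{-2}))\gamma^2\ell_i$. The replacement rule treats $g$ and $-g$ alike, so $\xi_i$ is symmetric. Therefore

$$\mathbf E\log(1+\xi_i)=\tfrac12\mathbf E\log(1-\xi_i^2)=-\bigl(1+O(L^{-2})\bigr)\frac{\gamma^2\ell_i}2 .\tag{1}$$

Since $\ell_i\le e^{4\varepsilon}$, the expected decrease of each log-slack is at most $(1+O(L^{-2}))\gamma^2/2$.

We compare this with the growth of the potential

$$\Phi=\tfrac12\log\max\Bigl\{\det J_{u^*}:\ u^*\ge0,\ \sum_iu^*_i=k\Bigr\}.$$

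For every admissible $u^*$,

$$\frac{\det J_{u^*}}{\det J_u}\le\Bigl(\frac1k\,\mathrm{tr}(J_u^{-1}J_{u^*})\Bigr)^k=\Bigl(\frac1k\sum_iu^*_i\ell_i\Bigr)^k\le e^{4\varepsilon k}.$$

So $\frac12\log\det J_u\ge\Phi-2\varepsilon k$ before the step. By the Cauchy–Binet formula, the function $t\mapsto\log\det\sum_iu_ie^{t_i}v_iv_i^T$ is the logarithm of a sum of exponentials of linear functions, hence convex. Its gradient at zero has coordinates $u_i\ell_i$. The step replaces $v_i$ by $v_i/(1+\xi_i)$. Taking $t_i=-2\log(1+\xi_i)$, we find that $\Phi$ increases by at least $Y-2\varepsilon k$, where

$$Y=-\sum_iu_i\ell_i\log(1+\xi_i).$$

Since $\sum_iu_i=\sum_iu_i\ell_i=k$, the Cauchy–Schwarz inequality gives $\sum_iu_i\ell_i^2\ge k$. By (1),

$$\mathbf E\,Y-2\varepsilon k\ \ge\ \bigl(1-O(L^{-2})\bigr)\frac{k\gamma^2}2 .\tag{2}$$

The variables $\log(1+\xi_i)$ and $Y/k$ are bounded by $2/L$ in absolute value. This holds whether or not the subroutines succeed, if we count the steps of an aborted run as zero. By Azuma's inequality, each of their sums over the $T$ steps differs from the sum of the conditional expectations by more than $\delta\tau/2$ with probability at most

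$$2\exp\bigl(-\Omega(\delta^2\tau^2L^2/T)\bigr)=e^{-\Omega(L^2)}.$$

So w.h.p. all subroutines succeed and none of these deviations occurs. Then (1) and (2) show that

- $s_i(y')\ge e^{-(1+\delta)\tau}s_i(y)$ for every $i\in I$, and
- $\Phi$ has increased by at least $(1-\delta/2-O(L^{-2}))\tau k$.

At any point, $\Phi$ differs from half the log-determinant of $\sum_iv_iv_i^T$ by at most $\frac k2\log n$. This is because the uniform weights $k/|I|\ge1/n$ are admissible, and no admissible weight exceeds $n$.

Return now to the notation of the statement. Let $\lambda_1^2,\dots,\lambda_k^2$ be the eigenvalues of $(V^TV)^{-1}V'^TV'$, with $\lambda_j>0$. The two conclusions above give

$$\log\lambda_j\le(1+\delta)\tau\ \text{ for all } j,\qquad \sum_j\log\lambda_j\ge(1-\delta)\tau k .$$

The numbers $(1+\delta)\tau-\log\lambda_j$ are thus nonnegative, with sum at most $2\delta\tau k$. At most $4\delta k$ of them exceed $\tau/2$. For the other indices, $\lambda_j\ge e^{\tau/2}\ge\beta^{-2}$, and their eigenvectors span the required subspace. ∎

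Call $I'=\{i\in I: s_i(y')<\beta s_i(y)\}$ the *near set* of the walk. At a small loss of dimension, all other inequalities can be discarded.

**Proposition 1.7.** *Suppose the walk of Proposition 1.6 has succeeded, and let $k'$ be an integer with $1\le k'\le(1-4\delta)k-1$. Then we can cheaply compute, w.h.p., a subslice $(y',U',I')$ of $\mathcal S$ of dimension $k'$, where $I'$ is the near set.*

*Proof:* Let $H=I\setminus I'$, and denote the rows of $V'$ by $v_i'^T$. For $i\in H$ we have $|v_i'^Tz|\le\beta^{-1}|v_i^Tz|$. Hence, on the subspace of Proposition 1.6,

$$\|V'_Hz\|\le\beta^{-1}\|Vz\|\le\beta\|V'z\|.$$

Proposition 1.5 gives a subspace of dimension $k'+1$ on which $\|V'_Hz\|\le n^7\beta\|V'z\|$. In it, choose $k'$ independent vectors satisfying $\sum_{i\in I'}v_i'^Tz=0$. Let $\Gamma$ be their matrix, and put $U'=U\Gamma$.

Since $n^7\beta\le1/2$, we have $\|V'z\|\le2\|V'_{I'}z\|$ on the range of $\Gamma$. So $A_{I'}^TU'$ has rank $k'$. Suppose $z$ is in this range and $y'+Uz$ satisfies the inequalities in $I'$. Then (F1) gives $\|V'_{I'}z\|\le2n$, and so $\|V'_Hz\|\le4n^8\beta<1$. Thus the point satisfies the inequalities in $H$ too. ∎

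The near set of a single walk may be all of $I$. We therefore run two walks, each in about half of the dimensions, and make their near sets disjoint.

**Proposition 1.8.** *Problem 1.1 can be solved cheaply, w.h.p.*

*Proof:* Let $\mathcal S=(y,U,I)$ have matrix $V$. Put

$$j=\lfloor k/2\rfloor,\qquad q=\lceil\delta k\rceil\le2\delta k,\qquad \eta=n^{-9},\qquad K=2^{100L^2}.$$

*The first walk.* Compute a $k\times r$ matrix $M$ with $MM^T\approx(V^TV)^{-1}$. Draw $g$ uniformly from $\{1,\dots,K\}^r$, and put $z_0=Mg/(4nK)$. Then $\|Vz_0\|\le1/2$. Let $U_1$ consist of the first $j$ columns of $U$. The triple $\mathcal S_1=(y+Uz_0,U_1,I)$ is a subslice of $\mathcal S$. Run the walk on it, and let $I_1$ be the near set. The walk ends at $y+U(z_0+z_1)$, where $z_1$ lies in the span $W$ of the first $j$ coordinate vectors, and

$$0<1+v_i^T(z_0+z_1)<2\beta\qquad(i\in I_1).\tag{3}$$

We claim that w.h.p.

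$$\|V_{I_1}z\|\le\eta\|Vz\|\ \text{ on some subspace of dimension } k-j-q.\tag{4}$$

For the proof of the claim, change coordinates in $R^k$ so that $V^TV$ is the identity. Put $p=j+q$. Call a set $C\subseteq I$ of size $p$ *regular* if $\|V_C^T\lambda\|\ge(\eta/n)\|\lambda\|$ for all $\lambda$. Regularity does not depend on $g$. If (4) fails, then $V_{I_1}$ has at least $p$ singular values above $\eta$. Multiply it by the matrix of the corresponding $p$ right singular vectors and apply (F2). This shows that $I_1$ contains a regular set.

Fix a regular set $C$. Since $V_CW$ has dimension at most $j$, there is a $p\times q$ matrix $\Lambda$ with orthonormal columns such that $\Lambda^TV_C$ vanishes on $W$. If $C\subseteq I_1$, then (3) implies

$$\|\Lambda^T(\mathbf 1+V_Cz_0)\|\le2\beta\sqrt n,\tag{5}$$

where $\mathbf 1$ is the vector of ones. This event depends on $g$ but not on the walk.

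The $q\times r$ matrix $D=\Lambda^TV_CM$ satisfies $\|D^Tx\|\ge\eta\|x\|/(2n)$ for all $x$. By (F2), some $q$ of its columns form a matrix with least singular value at least $\eta/(2n^2)$. Fix the other coordinates of $g$. Two distinct choices of the remaining $q$ coordinates give vectors $\Lambda^T(\mathbf 1+V_Cz_0)$ whose distance is at least

$$\frac{\eta}{8n^3K}>4\beta\sqrt n .$$

So at most one choice satisfies (5), and (5) has probability at most $K^{-q}\le n^{-2k}$. There are at most $n^k$ regular sets. Hence (4) fails with probability at most $n^{-k}$, which proves the claim.

*The second walk.* By (4) and Proposition 1.5, we can compute a subspace of dimension $k-j-q$ on which $\|V_{I_1}z\|\le n^{-2}\|Vz\|$. In it, choose $k-j-q-1$ independent vectors satisfying $\sum_{i\in I}v_i^Tz=0$, and let $\Gamma$ be their matrix. Then $\mathcal S_2=(y,U\Gamma,I)$ is a subslice of $\mathcal S$.

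By (F1), every point $y+Uz$ of $Q(\mathcal S_2)$ has $\|Vz\|\le2n$, and therefore $\|V_{I_1}z\|\le2/n\le1/2$. No slack with index in $I_1$ can thus fall below half of its value at $y$. Run the walk on $\mathcal S_2$. Its near set $I_2$ is disjoint from $I_1$.

*The choice.* One of $I_1$ and $I_2$ has weight at most $w(I)/2$. Both $\mathcal S_1$ and $\mathcal S_2$ have dimension at least $k/2-3\delta k$. Since $\delta k\ge1$,

$$(1-4\delta)(k/2-3\delta k)-1\ \ge\ (1-12\delta)k/2\ \ge\ k'.$$

Apply Proposition 1.7 to the walk with the lighter near set. ∎

**Proposition 1.9.** *Problem 1.2 can be solved in $\tilde O(w(I)+m^\omega)$ operations, with failure probability $\tilde O(2^hn^{-3})$.*

*Proof:* For $h=0$, move along the first column of $U$, or its negative, until an inequality becomes tight. One of the two directions decreases some slack, because $A_I^TU$ has full column rank. The gain is at least one. This step works in any positive dimension.

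For $h\ge1$, carry out the following round, starting from the given slice, until the dimension has dropped by at least $2^h$.

1. Solve Problem 1.1 for the current slice with $k'=k_{h-1}$.
2. Solve Problem 1.2 recursively for the subslice found, with $h-1$, obtaining a point $y^*$.
3. Replace the current slice by its face at $y^*$.

We check that step 1 is allowed. The current dimension exceeds $k_h-2^h\ge48L$. Also $h\le L$, since $k_h\le n$. Hence

$$(1-12\delta)\frac{k_h-2^h}2=2^{h-1}\Bigl(1-\frac1{4L}\Bigr)\bigl(24(L+h)-1\bigr)\ge2^{h-1}\bigl(24(L+h)-13\bigr)\ge k_{h-1}.$$

By the definition of a subslice, $y^*$ lies in the polyhedron of the current slice, and its gain there is at least its gain in the subslice. Each round therefore lowers the dimension by at least $2^{h-1}$, and there are at most two rounds. At the end, the direction space consists exactly of the vectors in $\mathrm{range}(U)$ orthogonal to the columns of $I$ that are tight at the last point. So that point has gain at least $2^h$.

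At depth $t$ of the recursion there are at most $2^t$ calls. Each has weight at most $w(I)/2^t$ and dimension $k_{h-t}\le m/2^t$. Apart from the recursion, the work in a call is cheap. Since $\omega\ge2$, the calls at depth $t$ cost together

$$2^t\cdot\tilde O\bigl(w(I)2^{-t}+m(m2^{-t})^{\omega-1}\bigr)=\tilde O(w(I)+m^\omega).$$

There are at most $L+1$ depths and fewer than $2^{h+1}$ calls. ∎

*Proof of Theorem 0.2:* Let $Z$ be the set of inequalities tight at $y$, and let $I$ be its complement. Compute a basis $U$ of the kernel of $A_Z^T$, as explained after Proposition 1.3. Since $A$ has rank $m$, the triple $(y,U,I)$ is a slice. Every point of its polyhedron is feasible and keeps $Z$ tight.

Suppose the current slice has dimension $d>0$. If $d<k_0$, put $h=0$ and use the first step in the proof of Proposition 1.9. Otherwise take the largest $h$ with $k_h\le d$, and solve Problem 1.2 for the subslice given by the first $k_h$ columns of $U$. In either case, pass to the face of the current slice at the point found.

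We have $d<k_{h+1}\le96L\,2^h$, so the dimension drops by at least $d/(96L)$. It reaches zero after $O(L^2)$ such phases. The final point $y^*$ is feasible, and its tight columns have rank $m$. We select $m$ independent ones by the algorithm of Cheung, Kwok and Lau [6, Theorem 1.1], which finds a maximal independent set of columns in $\tilde O(N+m^\omega)$ operations with bounded error probability.

A run thus costs $\tilde O(N+m^\omega)$ operations and succeeds with probability at least $1/2$. All the required properties of the output can be checked deterministically within the same bound. We abort any run that exceeds its operation bound or meets an undefined operation, and we repeat until an output passes the check. ∎

*Proof of Theorem 0.1:* Let $x$ and $y$ be the given solutions. By complementary slackness, $s_i(y)=0$ whenever $x_i>0$. We first make $x$ basic without enlarging its support, using the grouping of [12, 14].

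Let $t\ge1$ be the least integer such that the support has at most $2^tm$ elements. Split the support into $2m$ groups of size at most $2^{t-1}$, some possibly empty. Let $G$ be the $m\times2m$ matrix whose columns are the sums of $x_iA_i$ over the groups. Compute a basis $\Gamma$ of its kernel. Apply Theorem 0.2 to the system $\Gamma z\ge-\mathbf 1$, starting from zero, and let $z$ be the vertex found.

The vector $\lambda=\mathbf 1+\Gamma z$ is nonnegative, and $G\lambda=G\mathbf 1=b$. The rows of $\Gamma$ at which $\lambda$ vanishes have full column rank, so no nonzero kernel vector of $G$ is supported inside the support of $\lambda$. The columns of $G$ in that support are therefore independent, and there are at most $m$ of them. Multiply each $x_i$ by the coordinate of $\lambda$ for its group. The new vector is feasible, and its support has at most $2^{t-1}m$ elements. If $t=1$, the columns in its support are independent.

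Each round costs an expected $\tilde O(N+m^\omega)$ operations. After $O(\log n)$ rounds we have a feasible $x'$ whose support $X$ lies in that of $x$ and indexes independent columns.

Now apply Theorem 0.2 to $y$. We obtain a feasible $y^*$ that is tight on $X$, and $m$ independent tight columns. Extend $A_X$ to a basis $B$ using these columns, by elimination on a matrix with at most $2m$ columns. Then $B^{-1}b$ is the restriction of $x'$ to $B$, so it is nonnegative. Also $c_B^TB^{-1}=y^{*T}$, so $c_B^TB^{-1}A\ge c^T$. Hence $B$ is optimal. ∎

Berkelaar, Jansen, Roos and Terlaky [3] extended Megiddo's conversion to convex quadratic programs. Our bound carries over when the Hessian is given in factored form. Consider

$$\max\{c^Tx-\tfrac12\|Fx\|^2:\ Ax=b,\ x\ge0\},\qquad F\in R^{f\times n},\quad f\le n.$$

Here $(x,y)$ is an *optimal pair* if $x$ is feasible and $A^Ty+F^TFx-c$ is nonnegative and orthogonal to $x$. An index set $B$ is an *optimal basis* if the system

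$$A_Bx_B=b,\qquad A_B^Ty+F_B^TF_Bx_B=c_B$$

is nonsingular and its solution, with $x_i=0$ outside $B$, is an optimal pair.

**Corollary 1.10.** *If $A$ has rank $m$, an optimal pair of this quadratic program can be converted into an optimal basis in an expected $\tilde O(N+\mathrm{nnz}(F)+(m+f)^\omega)$ operations.*

*Proof:* The grouping argument above does not use independence of the rows. Apply it to the matrix $\hat A$ formed by stacking $A$ on $F$. We obtain $x'\ge0$ with $\hat Ax'=\hat Ax$, whose support $X$ lies in that of $x$ and indexes independent columns of $\hat A$.

Apply Theorem 0.2 to $y$ and the system $A^Ty\ge c-F^TFx$, obtaining $y^*$. Then $(x',y^*)$ is an optimal pair. Form $B$ by adding to $X$ tight columns that are independent modulo the range of $A_X$, until $A_B$ has rank $m$. The columns of $\hat A_B$ are independent, and $(x'_B,y^*)$ solves the system.

A solution of the homogeneous system has $\|F_Bx_B\|^2=-y^TA_Bx_B=0$. So $\hat A_Bx_B=0$, which gives $x_B=0$ and then $y=0$. Hence the system is nonsingular. ∎

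## 2. Conclusion

Once both optimal solutions are known, an optimal basis costs no more operations than the best known methods need to find any basis, apart from logarithmic factors. The algorithm may still perform $m$ ratio tests, but most of them involve only a small part of $A$. The other inequalities are redundant on the slice where the test takes place.

The argument needs both solutions. If $b=0$ and the dual is feasible, then $x=0$ is optimal. A conversion from that solution alone would have to solve the system $A^Ty\ge c$, and our method does not find a first feasible point.

We have not tried to reduce the powers of $\log n$ or the constants. They are large, and the algorithm as stated is not meant for practical use. We leave open whether the same operation count can be achieved deterministically, and whether it can be achieved with intermediate numbers of polynomial length on rational input.
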